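# Repeated Sequential Classification with Self-Labelled Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential classifier that knows its sources only through training sequences of length $N$ needs more test samples than Wald's test, and beyond a certain reliability it cannot decide at all. We ask whether these penalties recur when one training set serves many test sequences, classified one after another without feedback. The probability of ever issuing a wrong label must be at most $e^{-\gamma N}$, whatever the sources and labels. We first determine which sequences can be labelled. Once every class has appeared, the critical $\gamma$ for labelling all classes is the weight of the shortest directed cycle in the graph of Kullback–Leibler divergences. This is at least twice the critical value for isolated sequences. Next, for $K\le N^2$ sequences with i.i.d. labels, we show that the least total excess over Wald's sample sizes is asymptotic to $(C_\pi\gamma N+\mu K)\log K$, whereas separate tests incur an excess of order $NK$. An optimal policy trains on its own decisions. Finally, for the worst arrival order and $K=o(N^2/\log^2N)$, the least excess is asymptotic to $2\gamma N\sqrt{\Gamma K}$. All constants are explicit.

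## I. Introduction

A training set is seldom collected for a single decision. A clinic with a few reference records for each disease uses them on one patient after another. Every patient leaves behind measurements, in a quantity that the clinic chose, and a diagnosis that nobody has confirmed. It is natural to ask how much these data are worth when the error guarantee must remain rigorous.

Classification from training sequences goes back to Ziv [2] and Gutman [3], and its second-order theory is due to Zhou, Tan and Motani [4]. Haghifam, Tan and Khisti [1] kept the training length fixed and let the test samples arrive sequentially. Their test eliminates a class when a generalized Jensen–Shannon (GJS) score crosses a threshold. Hsu, Li and Wang [5] made the training data sequential too, and Li and Wang [6] found the optimal binary exponents under universality constraints in both settings. Two-phase tests appear in [7], and Hsu and Shekhar [8] build sequential tests on a classifier trained offline. Each of these works classifies one test sequence.

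Several unlabelled sequences occur in sequence matching [9], [10] and in clustering with bandit feedback [11]. There, all sequences remain available until a single joint decision is made. Castelli and Cover [12] showed that unlabelled data can identify the components of a mixture, leaving the labelled data only to name them. That idea underlies our first theorem. Training on one's own decisions goes back to Scudder [13], and repeated sequential tests with an unknown prior are studied in empirical Bayes theory [14].

In this paper, we repeat the problem of [1] with one training set, closing each test sequence before the next begins. The stopping time then has two roles: it is the cost of the present decision, and it is the amount of data left for later ones. To our knowledge, the limits of this problem have not been studied.

### A. Main Contribution

We find the exact reliability threshold of each sequence in terms of the classes seen so far, with a strong converse (Theorem 1). We then find the optimal total sample size, including the leading constants of its excess over Wald's, for random arrivals (Theorem 2) and worst-case arrivals (Theorem 3). The last two converses hold even if each true label is revealed after the decision. Self-made labels are therefore asymptotically as good as true ones.

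### B. Paper Outline

Section II gives the model, the policy and the first two theorems. Section III treats worst-case arrivals. Section IV and the Appendix contain the proofs.

### C. Notations

The alphabet $\mathcal X$ is finite, logarithms are natural, $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ is the maximum norm. A string $y$ has length $|y|$ and type $\widehat Q_y$. For $a,b\ge0$, let
$$G(P,Q;a,b)=\min_R\{aD(P\|R)+bD(Q\|R)\}.\tag{1}$$
The minimizer is $(aP+bQ)/(a+b)$. The function $G$ is continuous in $(P,Q)$, and is nondecreasing and homogeneous of degree one in $(a,b)$. For strings, put $G(y,z)=G(\widehat Q_y,\widehat Q_z;|y|,|z|)$, with value $0$ if either is empty. This is the GJS score of [1]. Given $\mathbf P=(P_1,\dots,P_M)$, write
$$G_{ij}(a,b)=G(P_i,P_j;a,b),\qquad D_{ij}=D(P_i\|P_j),\qquad \chi^2_{ij}=\sum_x\frac{(P_i(x)-P_j(x))^2}{P_j(x)}.$$

## II. Repeated Sequential Classification

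### A. Problem Statement and Existing Results

There are $M\ge2$ unknown distributions on $\mathcal X$. For each $c\in[M]$, the decision maker holds a training sequence $X_c^N$, drawn i.i.d. from $P_c$. There is also an unknown label sequence $\theta=(\theta_1,\theta_2,\dots)$. The $k$th test sequence $Y_k=(Y_{k,1},Y_{k,2},\dots)$ is i.i.d. from $P_{\theta_k}$. Given $\theta$, all sequences are independent.

**Definition 1 (Policy).** A policy $\Phi$ reads $Y_k$ up to an almost surely finite stopping time $T_k$. It then outputs $d_k\in[M]\cup\{\mathrm{reject}\}$ and moves to $Y_{k+1}$. It may use all earlier observations, but it cannot return to a sequence and is never told a label.

**Definition 2 (Reliability).** Fix $\gamma>0$ and put $L=\gamma N$. A policy is *reliable* if, for all $\mathbf P$ and $\theta$,
$$\Pr\big(\exists k\ge1:\ d_k\notin\{\theta_k,\mathrm{reject}\}\big)\le e^{-L}.\tag{2}$$

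Rejection must be allowed because (2) covers arbitrarily close sources.

We evaluate performance at *regular* $\mathbf P$. This means that the $P_i$ are distinct and have full support, and that each $i$ has a unique nearest rival $i^*=\arg\min_{j\ne i}D_{ij}$. Put
$$D_i=D_{ii^*},\qquad \omega_i=\frac{\chi^2_{ii^*}}{2D_i^3}.$$
If $\mathbf P$ is known, the optimal expected sample size for one sequence of class $i$ is asymptotic to $L/D_i$ [15], [16]. We use this as the benchmark.

**Definition 3 (Regret).** Fix $\rho>\max_i1/D_i$. The loss on sequence $k$ and the regret are
$$\ell_k=T_k+\rho L\,\mathbb 1\{d_k\ne\theta_k\}-\frac{L}{D_{\theta_k}},\qquad \mathrm{Reg}_K(\Phi,\theta)=\sum_{k=1}^K\mathbb E[\ell_k].\tag{3}$$
For labels drawn i.i.d. from a distribution $\pi$ of full support, the average regret is denoted by $\mathrm{Reg}_K(\Phi,\pi)$.

The charge $\rho L$ prevents a policy from profiting by rejection. None of our leading terms depends on $\rho$. Implied constants may depend on the fixed parameters, such as $\mathbf P,\gamma,\rho,\pi$, but not on $N$, $K$ or $k$. We take $N$ sufficiently large throughout.

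The test of [1] eliminates class $j$ when $G(Y^n,X_j^N)\ge L$. Let $\gamma$ be at most the least pairwise Chernoff information. Then its error probability is at most $e^{-L+o(N)}$, and its expected length under class $i$ is asymptotic to $\max_{j\ne i}n_{ij}$, where $G_{ij}(n_{ij},N)=L$ [1, Thms. 2 and 5]. By Lemma 1 below, this exceeds $L/D_i$ by order $N$. Running that test separately on $K$ sequences thus gives regret of order $NK$.

### B. Main Results

Our policy has three phases and reads at most $N^3$ samples from any sequence. Put $H_k=3(k+1)N^3$, $\beta=2M(|\mathcal X|+4)+2$, and
$$\Lambda_k=L+\beta\log H_k,\qquad \Lambda_k'=L+\log\big(8Mk\log^2(k+1)\big),\qquad m_0=\Big\lceil \frac{N^2}{\sqrt{\log N}}\Big\rceil.\tag{4}$$

**Phase I (collecting representatives).** The policy keeps a set of strings called *anchors*, initially empty. It reads a string $y$ of length $n_0$, specified below, from $Y_k$. Let $\mathcal L$ consist of $y$ and all anchors $z$ with $G(y,z)\ge\Lambda_k$. If $\mathcal L$ contains every anchor, then $y$ becomes an anchor too.

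An injection $\sigma:\mathcal L\to[M]$ is *plausible* if
$$\sum_{z\in\mathcal L}G\big(z,X^N_{\sigma(z)}\big)<\Lambda_k.\tag{5}$$
The sum is the matching statistic of [9]. If plausible injections exist and all agree on $y$, the policy outputs that label. Otherwise it rejects. Phase I ends when there are $M$ anchors and exactly one plausible bijection from them to $[M]$. The anchor mapped to $c$ becomes the *pool* $W_c$.

**Phase II (self-training).** The policy runs the elimination rule of [1] against the pools. Class $j$ is eliminated at the first $n$ with $G(Y_k^n,W_j)\ge\Lambda_k$. Sampling stops when at most one class is left or $n=N^3$. If exactly one class is left, the policy outputs it and appends the samples to its pool. Otherwise it rejects this and all later sequences without further sampling. Phase II ends when every pool has gained at least $2m_0$ samples.

**Phase III (frozen pools).** Let $Q_c$ be the type of the first $m_0$ samples gained by pool $c$, and let $V_c$ be the next $m_0$ samples. Class $i$ *beats* class $j$ once
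$$U_n^{ij}=\log\frac{Q_i^n(Y_k^n)\,Q_j^{m_0}(V_j)}{\max_R R^n(Y_k^n)\,R^{m_0}(V_j)}\tag{6}$$
reaches $\Lambda_k'$. This is a split likelihood ratio in the sense of [17]. The policy outputs the first class to have beaten all others, breaking ties arbitrarily. It rejects if there is none by time $N^3$.

The policy $\Phi_1$ takes $n_0=N^2$ and stays in Phase I forever. The policy $\Phi_2$ uses all three phases and chooses $n_0$ from the training types $\widehat{\mathbf P}$ as follows. For regular $\mathbf P$, let $F(a;\mathbf P)$ be the least of the numbers
$$G_{ij}(a,a)\ \ (i\ne j),\qquad \sum_{s\in[M]}G_{s\sigma(s)}(a,1)\ \ (\sigma\ne\mathrm{id}),\qquad G_{ij}(\gamma/D_i,a)\ \ (j\notin\{i,i^*\}),\tag{7}$$
where $\sigma$ ranges over permutations. Let $\widehat A$ be the least $a\in[N]$ with $F(a;\widehat{\mathbf P})\ge\gamma+1/a$. If there is none, or if $\widehat{\mathbf P}$ is not regular, put $\widehat A=1$. Then $n_0=\widehat AN$.

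To state the first result, define for $i\in\mathcal S\subseteq[M]$
$$g_i(\mathcal S)=\min\Big\{\sum_{s\in\mathcal S}D_{\sigma(s)s}\ :\ \sigma:\mathcal S\to[M]\text{ injective},\ \sigma(i)\ne i\Big\}.\tag{8}$$

**Theorem 1.** *Fix a regular $\mathbf P$, a label sequence $\theta$ and an index $k$. Put $i=\theta_k$ and $\mathcal S=\{\theta_1,\dots,\theta_k\}$.*

1. *If $\gamma<g_i(\mathcal S)$, the reliable policy $\Phi_1$ satisfies $\Pr(d_k=i)\to1$ as $N\to\infty$.*
2. *If $\gamma>g_i(\mathcal S)$, every reliable policy satisfies $\Pr(d_k=i)\le2e^{-\eta N}$, where $\eta>0$ depends only on $\mathbf P$ and $\gamma$.*

Give the arc $a\to b$ of the complete directed graph on $[M]$ the weight $D_{ab}$, for $a\ne b$. Decomposing a permutation into cycles yields the following.

**Corollary 1.** *For an isolated sequence of class $i$, the critical $\gamma$ is $\min_{j\ne i}D_{ji}$. Once all classes have appeared, it is the least weight of a directed cycle through $i$.*

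Let $g=\min_ig_i([M])$ be the least weight of any directed cycle. Since $g_i(\mathcal S)$ is nondecreasing in $\mathcal S$, some class stays unlabelled when $\gamma>g$. For $\gamma<g$, the cost is governed by
$$C_\pi=\sum_{i}\frac{\pi_i}{\pi_{i^*}}\,\omega_iD_{i^*},\qquad \mu=\sum_i\frac{\pi_i}{D_i}.\tag{9}$$

**Theorem 2.** *Let $\mathbf P$ be regular and $\gamma<g$. Uniformly for $3\le K\le N^2$,*
$$\inf_{\Phi\ \mathrm{reliable}}\mathrm{Reg}_K(\Phi,\pi)=(C_\pi L+\mu K)\log K+O\big((N+K)\sqrt{\log K}\big).\tag{10}$$
*For $K\le N/\log N$, the infimum is $C_\pi L\log K+O(N)$. Both expansions are attained by $\Phi_2$, which does not depend on $\mathbf P,\pi,\rho$ or $K$.*

**Remark 1.** The term $\mu K\log K$ is the cost of requiring all labels to be correct at once, and it arises for known sources too. The term $C_\pi L\log K$ is the cost of learning, and it dominates when $K=o(N)$. Its origin is that a rival pool of length $m$ delays a class-$i$ decision by about $\omega_iL^2/m$ samples. After $k$ arrivals, $m\approx k\pi_{i^*}L/D_{i^*}$, so the delays form a harmonic sum.

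### C. Comparison to the Single-Sequence Test

A cycle has at least two arcs, so $g\ge2\min_{i\ne j}D_{ij}$. Earlier test sequences therefore at least halve the training length needed to label every class at a given error probability. This holds even if those sequences were themselves rejected.

For the pair $P_1=[0.1,0.3,0.6]$, $P_2=[0.45,0.45,0.1]$ used in [1], the critical values for isolated sequences are $0.68$ and $0.80$. Once both classes have appeared, both become $1.48$. The smaller Chernoff limit $0.19$ in [1] refers to a stricter criterion, which counts a missing decision as an error.

Pairwise comparisons do not always determine $g$. Take distributions proportional to $(1,\epsilon,\epsilon^3)$ and its two cyclic shifts. As $\epsilon\to0$, each two-cycle has weight asymptotic to $4\log(1/\epsilon)$, while one three-cycle has weight asymptotic to $3\log(1/\epsilon)$.

As for the sample size, consider two equally likely sources approaching a common distribution of full support. Then $\chi^2_{ii^*}\sim2D_i$ and $D_1\sim D_2$, so $C_\pi\sim2/D_1$. The learning term then equals the cost of about $2\log K$ additional Wald tests.

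## III. Repeated Sequential Classification: Worst-Case Arrivals

### A. Problem Statement

We now drop the assumption of random labels. Some restriction is needed: if only one class ever appears, Lemma 2 below forces regret of order $NK$. Fix $k_0\ge M$, and let $\Theta$ be the set of label sequences in which every class occurs among the first $k_0$ terms. The policy may depend on $K$.

### B. Main Results

Put $\bar\omega_j=\max\{\omega_i:i^*=j\}$, with $\max\emptyset=0$, and $\Gamma=\sum_j\bar\omega_j$.

The policy $\Phi_3$ differs from $\Phi_2$ in two ways. It never leaves Phase II, and it lengthens each new anchor before closing its sequence. To do so, it finds the class $j$ whose training type is closest to the anchor's type. It then samples until the anchor has length at least $\min\{N^3,L\bar\omega_j\sqrt{K/\Gamma}\}$, with $\bar\omega_j$ and $\Gamma$ evaluated at $\widehat{\mathbf P}$. This step is skipped if $\widehat{\mathbf P}$ is not regular.

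**Theorem 3.** *Let $\mathbf P$ be regular and $\gamma<g$. If $N,K\to\infty$ with $K=o(N^2/\log^2N)$, then*
$$\inf_{\Phi\ \mathrm{reliable}}\ \sup_{\theta\in\Theta}\mathrm{Reg}_K(\Phi,\theta)=(2+o(1))\,L\sqrt{\Gamma K},\tag{11}$$
*and $\Phi_3$ attains this value.*

### C. Comparison to Random Arrivals

Samples of one class speed up decisions on other classes. Under random arrivals, each pool is replenished at no extra cost. In the worst case a class never returns, so its samples must be taken while it is present. Inequality (21) below shows that any reliable policy that spends $O(N)$ samples on each of the first $M$ sequences has worst-case regret $\Omega(NK)$ for large $K$. This includes $\Phi_2$.

## IV. Proofs of the Main Results

### A. Preliminary Lemmas

The first lemma measures the information lost by using a finite pool.

**Lemma 1.** *For regular $\mathbf P$, there is a constant $\kappa_0$ such that, for $i\ne j$, $a\ge0$ and $b>0$,*
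$$\frac{\chi_{ij}^2a^2}{2(b+\kappa_0a)}\le aD_{ij}-G_{ij}(a,b)\le\frac{\chi^2_{ij}a^2}{2b}.\tag{12}$$
*Consequently, if $G_{ii^*}(t,b)\ge q$ with $q\in[0,1]$, then for every $\kappa\ge\kappa_0/D_i$,*
$$t\ge\frac q{D_i}+\frac{\omega_iq^2}{b+\kappa}.\tag{13}$$

*Proof.* Let $\psi(u)=D(P_i\|uP_i+(1-u)P_j)$. This function is smooth and convex on $[0,1]$, with $\psi(0)=D_{ij}$, $\psi'(0)=-\chi_{ij}^2$ and $\psi(1)=0$. Hence $\phi(u)=(D_{ij}-\psi(u))/u$ is smooth and decreases from $\chi^2_{ij}$ to $D_{ij}>0$. Its reciprocal is Lipschitz, so for some $\kappa_1\ge0$,
$$\chi^2_{ij}/(1+\kappa_1u)\le\phi(u)\le\chi^2_{ij}.$$
Differentiating (1) gives $\partial_aG_{ij}(a,b)=\psi(a/(a+b))$. Therefore
$$aD_{ij}-G_{ij}(a,b)=\int_0^a\frac{s}{s+b}\,\phi\Big(\frac s{s+b}\Big)\,ds,$$
and (12) follows with $\kappa_0=1+\kappa_1$. For (13), first note that $t\ge q/D_i$. The left side of (12) increases with $a$, so its value at $t$ is at least its value at $q/D_i$. ∎

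In particular, $G_{ij}(a,b)\to aD_{ij}$ as $b\to\infty$. By symmetry, $G_{ij}(a,b)\to bD_{ji}$ as $a\to\infty$.

We use the change-of-measure inequality of [18, Lemma 1]. Suppose a procedure samples finitely many i.i.d. sources adaptively and stops almost surely. Let source $s$ be sampled $n_s$ times and have mutually absolutely continuous laws $\nu_s,\nu_s'$ in two models. For any event $B$ determined by the observations,
$$\sum_s\mathbb E[n_s]D(\nu_s\|\nu_s')\ge \mathrm{kl}\big(\Pr(B),{\Pr}'(B)\big)\ge\Pr(B)\log\frac1{{\Pr}'(B)}-\log2,\tag{14}$$
where $\mathrm{kl}$ is the binary divergence. In the regret lower bounds we may assume that expected sample sizes are finite.

**Lemma 2.** *There is a constant $\kappa$ such that the following holds for every reliable policy. Let $\theta_k=i$, and let the earlier labels be deterministic or i.i.d. Put $b=\big(N+\sum_{l<k}\mathbb E[T_l\mathbb 1\{\theta_l=i^*\}]\big)/L$. Then*
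$$\frac{\mathbb E[\ell_k]+\rho\log2}{L}\ge\frac{\omega_i}{b+\kappa}.\tag{15}$$

*Proof.* Put $t=\mathbb E[T_k]/L$, $p=\Pr(d_k=i)$ and $q=\max\{0,p-(\log 2)/L\}$. Form a second model by replacing $\theta_k$ with $i^*$, and $P_{i^*}$ with a distribution $R$ of full support. In that model $d_k=i$ is an error. Apply (14) for fixed earlier labels, and average over them if they are random. This gives
$$tD(P_i\|R)+bD(P_{i^*}\|R)\ge q.$$
Minimizing over $R$ gives $G_{ii^*}(t,b)\ge q$. By (13) and $q^2\ge1-2(1-q)$, the left side of (15) is at least
$$t+\rho(1-q)-\frac1{D_i}\ge\frac{\omega_i}{b+\kappa}+(1-q)\Big(\rho-\frac1{D_i}-\frac{2\omega_i}\kappa\Big).$$
The last term is nonnegative for large $\kappa$. ∎

To analyse our policies, we construct their observations as follows. Each class $c$ has two independent infinite i.i.d. $P_c$ *tapes*. The first begins with $X_c^N$ and then supplies, in order, all Phase I samples from sequences with true label $c$. The second supplies all such Phase II samples. Phase III reads sequences $Y_k$ that are independent of the tapes. Every requested sample is a fresh draw from the correct source, so the law of the observations is unchanged.

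A *fragment* of class $c$ is an interval of its first tape followed by an interval of its second. Either interval may be empty.

**Lemma 3.** *The policies $\Phi_1,\Phi_2,\Phi_3$ are reliable.*

*Proof.* Fix any $\mathbf P$ and $\theta$. Up to sequence $k$, only the first $(k+1)N^3$ positions of each tape are used. Let $\mathcal E$ be the event that, for every $k$ and every choice of two disjoint fragments $y_c,z_c$ of each class within these positions,
$$\sum_cG(y_c,z_c)<\Lambda_k.\tag{16}$$
By (1), $G(y_c,z_c)\le|y_c|D(\widehat Q_{y_c}\|P_c)+|z_c|D(\widehat Q_{z_c}\|P_c)$. For the type $\widehat Q$ of $n$ i.i.d. samples from $P$, the method of types gives $\mathbb E\,e^{nD(\widehat Q\|P)}\le(n+1)^{|\mathcal X|}$ [19, Ch. 11].

By independence and Markov's inequality, a fixed choice of fragments violates (16) with probability at most $H_k^{2M|\mathcal X|}e^{-\Lambda_k}$. There are at most $H_k^{8M}$ choices. Thus
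$$\Pr(\mathcal E^c)\le e^{-L}\sum_kH_k^{-2}\le e^{-L}/2.$$

Suppose $\mathcal E$ holds. In Phase I, the strings of $\mathcal L$ have distinct true labels, and the true labelling is plausible. The same holds for the anchors. So every issued label is correct, and the pools are named correctly. In Phase II, by induction, each $W_c$ is a fragment of class $c$ disjoint from the current samples. The true class is therefore never eliminated.

On $\mathcal E$, the quantities $Q_c$ and $V_c$ come from the first two blocks of length $m_0$ on the second tape of class $c$. For the analysis, define them in this way on all outcomes. Let $j=\theta_k$ and $i\ne j$. Almost surely,
$$e^{U_n^{ij}}\le\frac{Q_i^n(Y_k^n)\,Q_j^{m_0}(V_j)}{P_j^n(Y_k^n)\,P_j^{m_0}(V_j)}.$$
Since $(Q_c)_c$, $V_j$ and $Y_k$ are independent, the right side is a nonnegative supermartingale in $n\ge0$ with initial mean at most one. By Ville's inequality, it reaches $e^{\Lambda_k'}$ with probability at most $e^{-\Lambda_k'}$. A wrong label in Phase III requires such a crossing. As $\sum_k1/(k\log^2(k+1))<4$, the sum over $i$ and $k$ is at most $e^{-L}/2$. ∎

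From now on $\mathbf P$ is regular, $k\le N^2$ and $\lambda=\log N$. Both thresholds in (4) are then $L+O(\lambda)$.

Call a string $y$ *$c$-typical* if $\|\widehat Q_y-P_c\|\le4\sqrt{\lambda/|y|}$. Call sequence $k$ *typical* if all its prefixes of length at most $N^3$ are $\theta_k$-typical. Let $\mathcal T$ be the event that every nonempty fragment within the first $N^6$ tape positions is typical for its class. There are $O(N^{24})$ such fragments, so Hoeffding's inequality gives $\Pr(\mathcal T^c)=O(N^{-8})$. Likewise, given the past, sequence $k$ is typical with probability $1-O(N^{-8})$. We use three facts.

- **(T1)** If $y$ is $c$-typical, then $|y|D(\widehat Q_y\|P_c)=O(\lambda)$, since $D\le\chi^2$. Hence two $c$-typical strings have $G(y,z)=O(\lambda)$.
- **(T2)** Fix $a,b>0$. If $y$ is $i$-typical, $z$ is $j$-typical, $|y|\ge aN$ and $|z|\ge bN$, then $G(y,z)\ge N(G_{ij}(a,b)-o(1))$. This follows from monotonicity and continuity.
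- **(T3)** For $\theta_k=i$, put $S_n^j=\sum_{t\le n}\log\frac{P_i(Y_{k,t})}{P_j(Y_{k,t})}$. If sequence $k$ is typical, then $S_n^j=nD_{ij}+O(\sqrt{n\lambda})$ for $n\le N^3$.

Let $k_*$ be the first index by which all classes have appeared.

**Lemma 4.** *Let $\gamma<g$. There is a constant $A$ such that, on $\mathcal T$,*
$$\widehat A\le A,\qquad F(\widehat A;\mathbf P)\ge\gamma+\frac1{2A}.\tag{17}$$
*Moreover, on $\mathcal T$, the policies $\Phi_2$ and $\Phi_3$ handle sequence $k$ in Phase I if and only if $k\le k_*$.*

*Proof.* As $a\to\infty$, the numbers in (7) tend to $\infty$, to $\sum_sD_{\sigma(s)s}\ge g$, and to $\gamma D_{ij}/D_i$, respectively. All these limits exceed $\gamma$. Choose an integer $A$ with $F(A;\mathbf P)\ge\gamma+2/A$.

On $\mathcal T$, the tuple $\widehat{\mathbf P}$ is within $O(\sqrt{\lambda/N})$ of $\mathbf P$. It is therefore regular with the same nearest rivals, and $|F(a;\widehat{\mathbf P})-F(a;\mathbf P)|\le1/(2A)$ for all $a\in[A]$. This proves (17).

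By (T1), (T2) and the first family in (7), a sequence yields an anchor exactly when its class is new. Once there are $M$ anchors, (T1) makes the true bijection plausible. All other bijections are excluded by (T2) and the second family. ∎

The next lemma is the main estimate for Phase II. Its proof is in the Appendix.

**Lemma 5.** *Let sequence $k$ be in Phase II with label $i$. Suppose that (17) holds and each pool $W_c$ is $c$-typical. Put $m=|W_{i^*}|$. If sequence $k$ is typical, then $d_k=i$ and $T_k\ge L/D_i-O(\sqrt{N\lambda})$. Moreover,*
$$\mathbb E[\ell_k\mid\text{past}]\le\frac{\omega_iL^2}m+O\Big(\frac{N^3}{m^2}+N\sqrt{\frac\lambda m}+\lambda\Big).\tag{18}$$

By induction, on $\mathcal T$ every Phase II sequence satisfies these hypotheses and is labelled correctly. Our policies also have $|\ell_k|=O(N^3)$. For $K\le N^2$, we may therefore discard an event of probability $O(N^{-8})$ from each term of the regret, at total cost $o(1)$.

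### B. Proof of Theorem 1

*Part 1.* By Lemma 1, we can fix $a$ so that $G_{cj}(a,a)>\gamma$ for all $c\ne j$, and $\sum_{s\in\mathcal S}G_{s\sigma(s)}(a,1)>\gamma$ for every injection in (8). For large $N$, we have $n_0=N^2\ge aN$.

On $\mathcal T$, (T1) and (T2) show that $\mathcal L$ contains exactly one string from each class in $\mathcal S$, with $y$ representing $i$. The true labelling is plausible by (T1). No injection giving $y$ another label is plausible, by (T2). Hence $d_k=i$ on $\mathcal T$.

*Part 2.* Let $\sigma$ attain (8). Define a second model by $P'_{\sigma(s)}=P_s$ for $s\in\mathcal S$, by $P'_c=P_c$ for $c\notin\sigma(\mathcal S)$, and by $\theta'_l=\sigma(\theta_l)$ for $l\le k$. The first $k$ test sequences have the same law in both models, but $d_k=i$ is an error in the second. The log-likelihood ratio involves only the training data:
$$Z=\sum_{s\in\mathcal S}\sum_{t=1}^N\log\frac{P_{\sigma(s)}(X_{\sigma(s),t})}{P_s(X_{\sigma(s),t})},\qquad\mathbb E[Z]=Ng_i(\mathcal S).$$
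With $\gamma'=(\gamma+g_i(\mathcal S))/2$, reliability gives
$$\Pr(d_k=i)\le\Pr(Z>\gamma'N)+e^{(\gamma'-\gamma)N}.$$
The first term is exponentially small by Hoeffding's inequality. There are finitely many pairs $(i,\mathcal S)$, so one $\eta$ suffices. ∎

### C. Proof of Theorem 2

*Converse: the learning term.* Define
$$e_{k,i}=\frac{\mathbb E[\ell_k\mid\theta_k=i]+\rho\log2}L,\qquad E_k=\sum_{l\le k}\sum_i\pi_ie_{l,i}.$$
By Lemma 2, every $e_{k,i}$ is positive. Since $\mathbb E[T_l\mid\theta_l=j]/L\le1/D_j+e_{l,j}$, the number $b$ in that lemma satisfies
$$b\le\frac1\gamma+\frac{(k-1)\pi_{i^*}}{D_{i^*}}+E_{k-1}.$$
Thus any extra growth of a pool has already been paid for in regret. Averaging (15) over $i$ gives, for a constant $\kappa'$,
$$E_k-E_{k-1}\ge\frac{C_\pi}{k+\kappa'(1+E_{k-1})}\ge\frac{C_\pi}k-\frac{C_\pi\kappa'(1+E_{k-1})}{k^2}.$$

Let $k_1$ be the largest $k\le K$ with $E_k\ge C_\pi\log k$. It exists because $E_1>0$. For $k_1+2\le k\le K$, we have $E_{k-1}<C_\pi\log k$, so the subtracted terms have bounded sum. Hence
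$$E_K\ge C_\pi\log k_1+\sum_{k=k_1+2}^K\frac{C_\pi}k-O(1)\ge C_\pi\log K-O(1).$$
Equivalently, for every $K$,
$$\mathrm{Reg}_K(\Phi,\pi)\ge C_\pi L\log K-O(N+K).\tag{19}$$
This is the required converse for $K\le N/\log N$.

*Converse: both terms.* Put $K_1=\lceil K/\log K\rceil$. Fix $i$ and let $x=L+\log(\pi_{i^*}K_1)$. Since $K\le N^2$, we have $0\le x\le\rho D_iL$.

Let $B_k$ be the event that $d_k=i$ and no wrong label was issued earlier. The events $B_k\cap\{\theta_k=i^*\}$ are disjoint error events, so
$$\sum_k\Pr(B_k\mid\theta_k=i^*)\le e^{-L}/\pi_{i^*}=K_1e^{-x}.$$
Thus $\Pr(B_k\mid\theta_k=i^*)\le e^{-x}$ for all but at most $K_1$ indices.

For such an index, apply (14) with only $\theta_k$ changed from $i$ to $i^*$. Average over the earlier labels using the joint convexity of $\mathrm{kl}$. With $p=\Pr(d_k=i\mid\theta_k=i)$, this gives
$$D_i\,\mathbb E[T_k\mid\theta_k=i]\ge(p-e^{-L})x-\log2.$$
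Adding $\rho L(1-p)\ge(1-p)x/D_i$ to the bound on the expected length shows that
$$\mathbb E[\ell_k\mid\theta_k=i]\ge\frac{\log K_1}{D_i}-O(1).$$
At the exceptional indices, the conditional loss is at least $-\rho\log2$. Use (19) for the first $K_1$ sequences and these bounds for the rest:
$$\mathrm{Reg}_K(\Phi,\pi)\ge\big(C_\pi L+\mu(K-2K_1)\big)\log K_1-O(N+K).$$
Since $\log K_1\ge\log K-\log\log K$ and $K_1\log K_1=O(K)$, the lower bound in (10) follows.

*Achievability: Phase I.* By Lemma 4, this phase contributes $O(N\,\mathbb E[k_*])=O(N)$.

*Achievability: Phase II.* Write $k=k_*+r$. Let $n_j$ count the indices $l$ with $k_*<l<k$ and $\theta_l=j$. On $\mathcal T$, Lemma 5 gives, during Phase II,
$$|W_j|\ge N+n_j\big(L/D_j-O(\sqrt{N\lambda})\big).\tag{20}$$
Hence $|W_j|=\Omega(N(1+n_j))$ and $(1+n_j)L/D_j-|W_j|\le O(N+n_j\sqrt{N\lambda})$.

Both (20) and the hypotheses of Lemma 5 depend only on the past. Whenever they hold and $\theta_k=i$, (18) bounds the conditional loss by
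$$\frac{L\omega_iD_{i^*}}{1+n_{i^*}}+O\Big(\frac N{(1+n_{i^*})^2}+\sqrt{\frac{N\lambda}{1+n_{i^*}}}+\lambda\Big).$$
The labels after the stopping time $k_*$ are i.i.d. Thus $n_j$ is binomial with parameters $(r-1,\pi_j)$ and is independent of $\theta_k$. The binomial theorem gives
$$\mathbb E\frac1{1+n_j}\le\frac1{r\pi_j},\qquad\mathbb E\frac1{(1+n_j)^2}\le\mathbb E\frac2{(1+n_j)(2+n_j)}\le\frac2{r^2\pi_j^2}.$$
By Jensen's inequality, the averaged bound is at most $C_\pi L/r+O(N/r^2+\sqrt{N\lambda/r}+\lambda)$.

By (20) and Hoeffding's inequality for the labels, there is a deterministic $r_0=O(N/\sqrt\lambda)$ such that Phase II lasts at most $r_0$ sequences with probability $1-O(N^{-8})$. Sum over $r\le K'=\min\{K,r_0\}$, and use $\sqrt{NK'\lambda}\le N+K'\lambda$. Phase II contributes at most $C_\pi L\log K+O(N+K'\lambda)$.

*Achievability: Phase III.* Condition on the labels and tapes, which determine when this phase starts. Assume $\mathcal T$ and let $\theta_k=i$. Put
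$$\xi=m_0\sum_c\big(\|Q_c-P_c\|^2+\|\widehat Q_{V_c}-P_c\|^2\big).$$
Then $\mathbb E[\xi]\le2M$, and $\xi=O(\lambda)$ on $\mathcal T$. If $\widehat R$ is the type of the concatenation of $Y_k^n$ and $V_j$, then
$$U_n^{ij}=\sum_{t\le n}\log\frac{Q_i(Y_{k,t})}{Q_j(Y_{k,t})}-(n+m_0)D(\widehat R\|Q_j).$$
The sum differs from $S_n^j$ by $O(n\sqrt{\xi/m_0})=O(n^2/m_0+\xi)$. The last term is also $O(n^2/m_0+\xi)$, because $D\le\chi^2$ and $(n+m_0)\|\widehat R-Q_j\|\le n+2\sqrt{m_0\xi}$. Hence
$$U_n^{ij}\ge S_n^j-\Delta\qquad\text{for all }j\ne i\text{ and }n\le2L/D_i,$$
where $\Delta=O(\sqrt\lambda+\xi)$ depends only on the tapes.

Let $\tau$ be the first $n$ with $S_n^{i^*}\ge\Lambda'_k+\Delta$. The increments are bounded, so Wald's identity bounds its conditional mean by $(\Lambda_k'+\Delta+O(1))/D_i$. If sequence $k$ is typical, (T3) gives $\tau=L/D_i+O(\sqrt{N\lambda})$ and $S_\tau^j\ge S_\tau^{i^*}$ for all $j\ne i$. A label is then issued by time $\tau$. Wrong labels have overall probability at most $e^{-L}$, so their cost is negligible. Since $\Lambda'_k\le L+\log K+O(\sqrt\lambda)$, Phase III contributes at most $\mu K\log K+O(K\sqrt\lambda)$.

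*Summing the phases.* We have shown that
$$\mathrm{Reg}_K(\Phi_2,\pi)\le(C_\pi L+\mu K)\log K+O\big(N+K'\lambda+K\sqrt\lambda\big).$$
If $K\le N/\log N$, everything except $C_\pi L\log K$ is $O(N)$. Otherwise $\lambda=O(\log K)$ and $K'\lambda=O(N\sqrt\lambda)$, which gives (10). ∎

### D. Proof of Theorem 3

*Converse.* Consider the label sequences $\theta^{(i)}=(1,2,\dots,M,i,i,\dots)$. For $j\in[M]$, the number $b_j=(N+\mathbb E[T_j])/L$ is the same under all of them. Under $\theta^{(i)}$, class $i^*$ never returns, so Lemma 2 applies with $b=b_{i^*}$ at every $k>M$. Put
$$u=\max_i\frac{\omega_i}{b_{i^*}+\kappa}=\max_j\frac{\bar\omega_j}{b_j+\kappa}.$$
The first $M$ sequences contribute at least $L\sum_j(b_j+\kappa)-O(N)\ge L\Gamma/u-O(N)$. Choosing the $i$ that attains $u$ gives
$$\mathrm{Reg}_K(\Phi,\theta^{(i)})\ge L\Big(\frac\Gamma u+(K-M)u\Big)-O(N+K).\tag{21}$$
The bracket is at least $2\sqrt{\Gamma(K-M)}$, and $N+K=o(N\sqrt K)$.

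Neither this argument nor the converse of Theorem 2 changes a label before the current one. Both therefore remain valid when past labels are revealed.

*Achievability.* On $\mathcal T$, the closest training type to each anchor is that of its true class. The estimated nearest rivals are also correct. Hence the estimates of $\Gamma$ and of each positive $\bar\omega_j$ have relative error $O(\sqrt{\lambda/N})$, and zero values are estimated exactly.

Phase I lasts at most $k_0$ sequences and contributes at most $L\sqrt{\Gamma K}+O(N+\sqrt{NK\lambda})$. In Phase II, a sequence of class $i$ has
$$m\ge L\omega_i\sqrt{K/\Gamma}\,\big(1-O(\sqrt{\lambda/N})\big),$$
because $\bar\omega_{i^*}\ge\omega_i$. Summing (18) gives, uniformly over $\Theta$,
$$\mathrm{Reg}_K(\Phi_3,\theta)\le2L\sqrt{\Gamma K}+O\big(N+K^{3/4}\sqrt{N\lambda}+K\lambda\big).$$
The remainder is $o(N\sqrt K)$ in the stated range. ∎

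## Appendix: Proof of Lemma 5

Write $Y=Y_k$ and $S_n=S_n^{i^*}$. Let $\tau_j$ be the first $n$ with $G(Y^n,W_j)\ge\Lambda_k$, truncated at $N^3$, and put $\tau=\tau_{i^*}$. Every pool has length at least $\widehat AN\ge N$. Until the final paragraph, assume that $Y$ is typical.

*Step 1: the nearest rival is eliminated last.* By (T1), class $i$ is never eliminated. By (T2), (17) and the first family in (7), $\tau\le AN$. Taking $R=P_{i^*}$ in (1) and using (T1) gives
$$G(Y^n,W_{i^*})\le S_n+nD(\widehat Q_{Y^n}\|P_i)+mD(\widehat Q_{W_{i^*}}\|P_{i^*})=S_n+O(\lambda).$$
Hence $\tau\ge L/D_i-O(\sqrt{N\lambda})$ by (T3).

Fix $\epsilon>0$ with $(1-\epsilon)(\gamma+1/(2A))>\gamma$. For $j\notin\{i,i^*\}$, the third family in (7), homogeneity and (T2) give $\tau_j\le\lceil(1-\epsilon)L/D_i\rceil<\tau$. Thus $d_k=i$ and $T_k=\tau$.

*Step 2: comparison with the likelihood ratio.* Let $R=(nP_i+mP_{i^*})/(n+m)$ and $h=\log(P_{i^*}/R)$. Let $\widehat R$ be the type of the concatenation of $Y^n$ and $W_{i^*}$. Expanding the divergences gives
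$$G(Y^n,W_{i^*})-S_n-(n+m)\mathbb E_{\widehat R}[h]=nD(\widehat Q_{Y^n}\|P_i)+mD(\widehat Q_{W_{i^*}}\|P_{i^*})-(n+m)D(\widehat R\|R).$$
The right side is nonnegative by joint convexity. By (12),
$$(n+m)\mathbb E_R[h]=G_{ii^*}(n,m)-nD_i\ge-\frac{\chi^2_{ii^*}n^2}{2m}.$$
Furthermore, $\|h\|=O(n/(n+m))$, and typicality gives $(n+m)\|\widehat R-R\|=O(\sqrt{(n+m)\lambda})$. Therefore
$$G(Y^n,W_{i^*})\ge S_n-\frac{\chi^2_{ii^*}n^2}{2m}-O\Big(n\sqrt{\frac\lambda m}\Big).\tag{22}$$

*Step 3: the stopping time.* Apply (22) at $n=\tau-1$, where the score is below $\Lambda_k$. Since $S_n$ has bounded increments and $\tau\le AN$,
$$S_\tau\le L+\frac{\chi^2_{ii^*}\tau^2}{2m}+O\Big(N\sqrt{\frac\lambda m}+\lambda\Big).\tag{23}$$
Together with (T3) and $m\ge N$, this yields $\tau\le L/D_i+O(N^2/m+\sqrt{N\lambda})$. Substitute this bound into (23) and use $N\sqrt{N\lambda}/m\le N\sqrt{\lambda/m}$. We obtain
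$$S_\tau\le L+\frac{D_i\omega_iL^2}m+O\Big(\frac{N^3}{m^2}+N\sqrt{\frac\lambda m}+\lambda\Big).$$

Given the past, $Y$ is i.i.d. from $P_i$ and $\tau$ is a bounded stopping time. Wald's identity gives $D_i\,\mathbb E[\tau\mid\text{past}]=\mathbb E[S_\tau\mid\text{past}]$. Atypical $Y$ have conditional probability $O(N^{-8})$, and on them $|S_\tau|$, $\tau$ and $|\ell_k|$ are $O(N^3)$. Their contribution is $o(1)$, and (18) follows. ∎
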